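# Revising Monotone DNF with a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every integer $r\ge1$, an $m$-term monotone DNF formula over $n$ variables can be revised, under additions and deletions, with $O(r\,k^{1/r}e\log(mn))$ membership and equivalence queries. Here $e$ is the revision distance, $k=\min(m,e)$, and the hypotheses are monotone DNF formulas with $m+O(kn^{r-1})$ terms. The bound of Goldsmith, Sloan, Szörényi and Turán, for $m$-term hypotheses, is $O(m^3e\log n)$. We also give a polynomial-time algorithm that makes $O(ke\log(mn)/\log(k+1))$ queries with hypotheses of $m+k$ terms. Finally, we prove that for every fixed $r$ the exponent $1+1/r$ of $e$ is optimal for hypotheses of the stated size.

## 1 INTRODUCTION

A bank screens transactions with ten thousand rules. The regulations change, and five of the rules become slightly wrong. Nobody knows which five. An expert can point out a misclassified transaction, or classify one that is shown to her, but she has no time for ten thousand questions. Her effort ought to depend on the five errors, and hardly at all on the rules that are still right.

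Repairing a nearly correct classifier is known as *theory revision*. Goldsmith, Sloan, Szörényi and Turán [8] showed that an $m$-term monotone DNF formula over $n$ variables that is $e$ edits away from the target can be revised with $O(m^3e\log n)$ queries. This bound is small in the number of variables, but not in the number of rules. We ask how far it can be lowered, particularly when the learner may keep some provisional rules while it works.

We prove three results. Throughout, $k=\min(m,e)$.

1. For every $r\ge1$, $O(r\,k^{1/r}e\log(mn))$ queries suffice, with monotone DNF hypotheses of at most $m+32kn^{r-1}$ terms (Theorem 5). Thus, for every fixed $\varepsilon>0$, polynomial-size monotone DNF hypotheses allow $O(e^{1+\varepsilon}\log(mn))$ queries.
2. In polynomial time, $O(ke\log(mn)/\log(k+1))$ queries suffice, with hypotheses of at most $m+k$ terms (Theorem 9).
3. For every fixed $r$, hypotheses with fewer than $\binom{\lceil n/2\rceil}{r}$ terms can force $\Omega(e^{1+1/r})$ queries (Theorem 13).

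The rest of this section describes the model, reviews earlier work, and compares the bounds.

### 1.1 MODEL OF THEORY REVISION

We use the general revision operators of [8]. One edit deletes a variable from a term, adds a variable to a term, or deletes a whole term. The *revision distance* from the initial formula to the target is the least number of edits that yields a formula for the target. The learner receives the initial formula, but not the distance.

All hypotheses of our algorithms are monotone DNF formulas. We treat the number of terms in a hypothesis as a resource, alongside the number of queries. The algorithm of [8] uses at most $m$ terms.

### 1.2 RELATED WORK

Mooney [16] bounded the sample complexity of revision in terms of syntactic distance, and Sloan and Turán [18] introduced the query model. The best published bound we know of for monotone DNF with general revisions is the $O(m^3e\log n)$ of [8]; see also the journal treatment [10]. Later papers treat Horn, read-once and parity formulas [7, 9] and projective DNF [17].

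Sloan and Turán [18] gave a monotone DNF with $\Theta(n)$ terms for which a single edit costs $\Omega(n)$ queries. That example depends on the restriction placed on hypotheses. At the other extreme, only $(mn)^{O(e)}$ functions lie within distance $e$, so the halving algorithm [1, 14] makes $O(e\log(mn))$ queries. It gives no polynomial bound on the DNF size of its hypotheses.

For general classes, the effect of the hypothesis class on query complexity is described by certificates and related dimensions [5, 11, 12, 13]. Arias, Feigelson, Khardon and Servedio [4] bound certificate sizes for monotone formulas. Our lower bounds use the certificate method, and the case $r=1$ is close in spirit to their quadratic bound.

Several of our tools are borrowed. The promotion and elimination steps of Section 3 come from Littlestone's Winnow [14], which was applied to revision in [17]. Section 4 intersects counterexamples with hypothesis terms, as in [3, 8]. It also uses a weighted vote in the style of [15], and the weighted binary search of Gilbert and Moore [6]. Covering by independent sets of a hypergraph, as in Section 5, was used for learning by Angluin and Chen [2].

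### 1.3 DISCUSSION OF OUR RESULTS

The upper bounds compare as follows.

| | Queries | Terms in a hypothesis | Time |
|---|---|---|---|
| [8] | $O(m^3e\log n)$ | $m$ | polynomial |
| Theorem 9(b) | $O(m^2+me\log n/\log(m+1))$ | $m$ | polynomial |
| Theorem 9(a) | $O(ke\log(mn)/\log(k+1))$ | $m+k$ | polynomial |
| Theorem 5 | $O(r\,k^{1/r}e\log(mn))$ | $m+32kn^{r-1}$ | see below |

The second row is a by-product, included for comparison under the hypothesis restriction of [8]. The last two rows relax that restriction, and they must. With fewer than $m+e$ terms, $m/e$ queries can be necessary (Theorem 11). So, for fixed $e$, exactly $e$ spare terms are needed to make the dependence on $m$ logarithmic.

The algorithm of Theorem 5 runs in polynomial time when $r$ and the number of edits *per term* are bounded. In general it takes exponential time, and we do not know whether its query bound can be attained in polynomial time for $r\ge2$. Our lower bounds hold with unlimited computation and only one edit per term.

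Together the results show that the exponent of $e$ falls in steps. With hypotheses of $n^\alpha$ terms, for nonintegral $\alpha$, it is exactly $1+1/\lceil\alpha\rceil$ (Corollary 14). In particular, no algorithm with polynomial-size DNF hypotheses makes only $e\cdot\mathrm{polylog}(mn)$ queries.

The main new ingredient is Lemma 2. Suppose that candidate terms carry weights, and consider the total weight of the terms satisfied by an instance. As variables are turned off, this weight either passes through a range where a membership query is informative, or drops abruptly. The lemma shows that there are few places where it can drop abruptly, so all of them fit in the hypothesis.

## 2 NOTATION

Let $V$ be the set of $n\ge2$ variables. Instances and monotone terms are both identified with subsets of $V$, so $x$ satisfies $T$ when $T\subseteq x$. We write $x-v$ for $x\setminus\{v\}$ and $x+v$ for $x\cup\{v\}$. A monotone DNF is identified with its set of terms. Logarithms are to base 2.

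The initial formula is $\varphi=t_1\vee\dots\vee t_m$, and the target function is $f$. A set $x$ is *positive* if $f(x)=1$, and *negative* otherwise. A *minterm* of a monotone function is a minimal set on which it is 1. Unless another function is named, minterms are those of $f$.

The membership query $\mathrm{MQ}(x)$ returns $f(x)$. The equivalence query $\mathrm{EQ}(h)$ returns either "correct," which ends the run, or an arbitrary $x$ with $h(x)\ne f(x)$. All algorithms are deterministic. Since $\mathrm{EQ}(\varphi)$ settles the case $e=0$, we assume $e\ge1$.

Put $d(T)=\min_i|T\triangle t_i|$. A minterm $T$ is *new* if $d(T)\ge1$. Let $\pi$ be the distribution on subsets of $V$ obtained by choosing $t_i$ uniformly and then flipping each variable independently with probability $1/n$. Put $\ell(T)=\log(1/\pi(T))$. Since $(1-1/n)^n\ge1/4$,

$$\ell(T)\le\log(4m)+d(T)\log n. \tag{1}$$

**Lemma 1**

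*(a) There are at most $m$ minterms, and their values $d(T)$ sum to at most $e$.*

*(b) There are at most $k$ new minterms, and their values $\ell(T)$ sum to at most $e\log(4mn)$.*

*(c) At most $k$ initial terms are negative.*

**Proof.** Fix $e$ edits that turn $\varphi$ into a formula for $f$. Every minterm is a term of this formula. Distinct terms descend from distinct initial terms, and producing $T$ takes at least $d(T)$ edits. This gives (a), and (b) follows from (a) and (1). An initial term that was never edited is positive, which gives (c). □

Both algorithms keep a set $K$ of initial terms. It starts as $\{t_1,\dots,t_m\}$, and a term is discarded only when it is contained in a negative counterexample. A positive initial term is therefore never discarded. Consequently:

$$\text{If $x$ contains no member of $K$, then every minterm contained in $x$ is new.} \tag{2}$$

## 3 REVISING MONOTONE DNF WITH FEW QUERIES

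In this section we prove the main upper bound. Fix an integer $r\ge1$.

### 3.1 DESCRIPTION OF ALGORITHM

The procedure WEIGHTEDREVISE takes a guess $E$ for the revision distance. We run it with $E=1,2,4,\dots$ until it succeeds. Its parameters are

$$\kappa=\min(m,E),\qquad b=(8\kappa)^{1/r},\qquad \eta=\frac1{2rb}.$$

The procedure keeps a weight $w(T)\ge0$ for each $T\subseteq V$. The weight of a family of sets is the sum of the weights of its members. The *load* of an instance is

$$\mathrm{load}(x)=\sum_{T\subseteq x}w(T).$$

Two kinds of instances let us improve the weights. Given a positive instance of load at most 1, we can afford to double the weights of its subsets. Given a negative instance of load at least $\eta$, we can remove a substantial amount of wrongly placed weight. Hence an instance whose load lies in $[\eta,1]$ is useful whatever its label.

The obstacle is that the load may jump over this range. Call $x$ *sharp* if

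$$\mathrm{load}(x)>1\quad\text{and}\quad \mathrm{load}(x-v)<\eta\ \text{ for every }v\in x.$$

The subroutine CENTERS makes no queries and produces a short list containing every sharp set. It works with *subcubes*. A subcube is the family of all $T\subseteq V$ that obey a list of *conditions*, each of the form "$v\in T$" or "$v\notin T$." A variable $v$ *cuts* a subcube into two *halves*, obtained by appending one or the other condition on $v$. A half may be empty.

**Algorithm 1** CENTERS$(Q,j)$. Here $Q$ is a subcube and $0\le j\le r$.

```
1: if j = r then return ∅
2: τ = 4κ / b^(j+1)
3: start with the partition of Q into one piece
4: while a variable cuts some piece into two halves of weight > τ do
5:     replace that piece by these two halves
6: for each piece P do
7:     for each v ∈ V, choose a half P_v of P, cut by v, of weight ≤ τ
8:     c(P) = { v : the condition appended to form P_v is "v ∉ T" }
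9: return all the sets c(P) and all members of all CENTERS(P_v, j+1)
```

The choice in Line 7 is possible because the while loop has ended. We call $c(P)$ the *center* of $P$. Any member of $P$ other than $c(P)$ differs from $c(P)$ in some variable $v$, and therefore lies in $P_v$.

**Algorithm 2** WEIGHTEDREVISE$(\varphi,E)$. One execution of the loop body is a *round*.

```
 1: w = π;  K = {t_1, ..., t_m}
 2: repeat 7 r ⌈b⌉ E ⌈log(8mn)⌉ times
 3:     h = K ∪ { c ∈ CENTERS(2^V, 0) : load(c) > 1 }
 4:     ask EQ(h); if "correct" return h, else let x be the counterexample
 5:     if x is negative and contains a member of K then
 6:         discard from K all members contained in x
 7:     else
 8:         if x is positive and load(x) > 1 then
 9:             let y be a minimal subset of x with load(y) > 1
10:             choose v ∈ y with load(y − v) ≥ η
11:             x = y − v;  ask MQ(x)
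12:         if x is positive then                       // promotion
13:             double w(T) for all T ⊆ x
14:             multiply all weights by 1 − 1/(4κ)
15:         else                                        // elimination
16:             set w(T) = 0 for all T ⊆ x
17: return "Failure"
```

### 3.2 CORRECTNESS AND QUERY COMPLEXITY

**Lemma 2** *If the total weight is at most $4\kappa$, then* CENTERS$(2^V,0)$ *returns at most $16\kappa n^{r-1}$ sets, and every sharp set is among them.*

**Proof.** We first show by induction that, in any call CENTERS$(Q,j)$, the subcube $Q$ has weight at most $4\kappa/b^j$ and is given by at most $jb$ conditions. This holds for $j=0$.

Consider a call with $j<r$, so that $Q$ has weight at most $b\tau$. If any cut is made, every piece has weight greater than $\tau$. So in all cases there are at most $b$ pieces, and at most $b-1$ cuts are made. Each $P_v$ is thus given by at most $jb+(b-1)+1$ conditions and has weight at most $\tau$. This completes the induction.

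There are at most $(bn)^j$ calls at level $j$, and each call with $j<r$ forms at most $b$ centers. As $bn\ge2$, the number of centers is at most

$$\sum_{j=0}^{r-1}b(bn)^j\le2b^rn^{r-1}=16\kappa n^{r-1}.$$

Now suppose that $x$ is sharp and is not returned. If $x$ lies in the subcube of a call at level $j<r$, then it lies in one of the pieces $P$ and is not its center. So it lies in some $P_v$, the subcube of a call at level $j+1$. Starting from level 0, we conclude that $x$ lies in a subcube $Q$ that has at most $rb$ conditions and weight at most $4\kappa/b^r=1/2$.

Consider the subsets of $x$. They obey every condition "$v\notin T$" of $Q$, because $x$ does. For a condition "$v\in T$" of $Q$ we have $v\in x$, and the subsets of $x$ that violate it have total weight $\mathrm{load}(x-v)<\eta$. Hence $Q$ has weight at least

$$\mathrm{load}(x)-rb\eta>1-\tfrac12=\tfrac12,$$

a contradiction. □

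**Lemma 3** *For any value of $E$, the following hold throughout the run.*

*(a) The total weight is at most $4\kappa-1$, and each weight is at most 2.*

*(b) The choice in Line 10 is possible.*

*(c) In a promotion, $\mathrm{load}(x)\le1$ and $x$ contains a new minterm. In an elimination, $\mathrm{load}(x)\ge\eta$.*

**Proof.** Statement (a) holds initially. Assume that it holds at the start of a round. By Lemma 2, every sharp set is then a term of $h$.

A negative counterexample contains a term of $h$. If it contains no member of $K$, it contains a set of load greater than 1. So its own load exceeds $1\ge\eta$.

A positive counterexample $x$ contains no term of $h$. If its load is at most 1, it is promoted. Otherwise consider the set $y$ of Line 9. It is not sharp, since $x$ would then contain a term of $h$. This proves (b). By the minimality of $y$, we have $\eta\le\mathrm{load}(y-v)\le1$, so the load bound in (c) holds for either answer to the membership query.

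Every promoted instance is a positive subset of a positive counterexample. It therefore contains no member of $K$, and by (2) it contains a new minterm. This proves (c).

Only promotions increase weights. A weight that is doubled was at most $\mathrm{load}(x)\le1$. The total after a promotion is at most $(1-\frac1{4\kappa})(4\kappa-1+1)=4\kappa-1$. Thus (a) is preserved. □

**Lemma 4** *If $E\ge e$, then* WEIGHTEDREVISE$(\varphi,E)$ *finds the target.*

**Proof.** Put $\Lambda=E\log(8mn)$, and note that $\Lambda\ge4E$. Let $\Phi$ be the product of the weights of the new minterms. There are at most $k\le\kappa$ of them. By Lemma 1(b), initially $\Phi\ge(4mn)^{-e}$. By Lemma 3(a), always $\Phi\le2^e$.

An elimination leaves $\Phi$ unchanged, since a negative instance contains no minterm. By Lemma 3(c), a promotion multiplies $\Phi$ by at least

$$2\left(1-\frac1{4\kappa}\right)^{\kappa}\ge\frac32.$$

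Hence the number $p$ of promotions satisfies $(3/2)^p\le(8mn)^e$, which gives $p\le2\Lambda$.

The total weight starts at no more than 1. Each promotion raises it by at most 1, and each elimination lowers it by at least $\eta$. So the number of eliminations is at most $(1+p)/\eta\le\frac92rb\Lambda$.

By Lemma 1(c), at most $e$ rounds execute Line 6. The number of rounds that receive a counterexample, plus one, is therefore at most

$$(1+e)+2\Lambda+\tfrac92rb\Lambda\le7rb\Lambda.$$

So some round within the allowed number receives "correct." □

**Theorem 5** *For every integer $r\ge1$, an $m$-term monotone DNF formula over $n$ variables can be revised with*

$$O\big(r\,k^{1/r}e\log(mn)\big)$$

*queries, where $e$ is the revision distance, $k=\min(m,e)$, and the implied constant is absolute. Every hypothesis is a monotone DNF formula with at most $m+32kn^{r-1}$ terms.*

*If the algorithm is given a number $D$ such that $d(T)\le D$ for every minterm $T$, it can be run in time polynomial in $m$ and $n^{r+D}$.*

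**Proof.** By Lemma 4, the doubling stops at some $E<2e$. In all runs, then, $\kappa\le2k$ and $b\le16k^{1/r}$. Each round makes at most two queries, and the guesses $E$ sum to less than $4e$. This gives the query bound. The size bound follows from Lemmas 2 and 3(a), which hold for every guess.

Given $D$, start with weight 0 on all $T$ with $d(T)>D$. The minterms keep their initial weights and the total is still at most 1, so the analysis is unchanged. At most $m(n+1)^D$ weights need to be stored.

The number of rounds is polynomial in $m,n,r$, because $e\le mn$. The weights are therefore rationals of polynomial length. They can be compared exactly with $\tau$ and $\eta$ by taking $r$th powers. Each round makes $O((bn)^r)=O(mn^r)$ calls to CENTERS. Finally, the load is monotone, so Line 9 can be carried out by removing variables greedily. □

Taking $r=\lceil\log(2k)\rceil$ gives $O(e\log(2k)\log(mn))$ queries with hypotheses of quasipolynomial size.

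## 4 REVISING MONOTONE DNF IN POLYNOMIAL TIME

In this section we strengthen the case $r=1$. The running time becomes polynomial for all targets, the number of spare terms drops to $k$, and a factor of $\log(k+1)$ is saved.

### 4.1 DESCRIPTION OF ALGORITHM

For $A\subseteq B$, the *interval* $[A,B]$ is the family $\{T:A\subseteq T\subseteq B\}$. Its *mass* $\pi[A,B]$ is nonzero. The mass is computable in polynomial time, since $\pi$ is an average of $m$ product distributions. Call $[A,B]$ *sound* if $B$ is positive and every positive subset of $B$ contains $A$.

The algorithm keeps a list of sound intervals $[A_j,B_j]$ and uses the sets $B_j$ as its spare terms. It never decides which initial term gave rise to a minterm. Instead, the subroutine NARROW shrinks an interval to the variables that are very likely under $\pi$. If a later counterexample removes one of these variables, the mass falls by a large factor.

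**Algorithm 3** NARROW$([A,B],\theta)$. The input interval is sound. One execution of the loop body is a *pass*.

```
1: repeat
2:     C = { v ∈ B : Pr_π( v ∉ T | T ∈ [A,B] ) ≤ θ }
3:     list B \ C as v_1, ..., v_p
4:     C_i = C ∪ {v_1, ..., v_i} for 0 ≤ i ≤ p
5:     I_0 = [A, C];  I_i = [A + v_i, C_i] for 1 ≤ i ≤ p
6:     find the least i such that C_i is positive      // Lemma 6
7:     [A,B] = I_i
8: until i = 0
9: return [A,B]
```

Note that $A\subseteq C$. The intervals $I_0,\dots,I_p$ partition $[A,B]$, according to the last $v_i$, if any, that a set contains.

The $j$th interval uses the threshold $\theta_j=1/\lceil\sqrt{j+1}\,\rceil$. Thus

$$1/\theta_j\le2\sqrt j\qquad\text{and}\qquad\log(1/\theta_j)\ge\tfrac12\log(j+1). \tag{3}$$

**Algorithm 4** INTERVALREVISE$(\varphi)$.

```
 1: K = {t_1, ..., t_m};  s = 0
 2: while EQ(K ∪ {B_1, ..., B_s}) returns a counterexample x do
 3:     if x is negative then
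 4:         discard from K all members contained in x
 5:     else
 6:         ask MQ(B_j ∩ x) for j = 1, ..., s, stopping at the first 1
 7:         if the answer was 1 for index j then        // update interval j
 8:             [A_j, B_j] = NARROW([A_j, B_j ∩ x], θ_j)
 9:         else                                        // create an interval
10:             s = s + 1
11:             [A_s, B_s] = NARROW([∅, x], θ_s)
```

### 4.2 CORRECTNESS AND QUERY COMPLEXITY

The first lemma is the search of Gilbert and Moore [6]. We include its short proof.

**Lemma 6** *The index $i$ in Line 6 of* NARROW *can be found in polynomial time with at most $2+\log\big(\pi[A,B]/\pi(I_i)\big)$ membership queries.*

**Proof.** The index exists because $C_p=B$ is positive. Divide the unit segment into consecutive segments of lengths $\lambda_a=\pi(I_a)/\pi[A,B]$, for $0\le a\le p$, and let $z_a$ be their midpoints.

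For any $z$, the question "is $z_i\le z$?" is either trivial or equivalent to "is $i\le a$?" for a known $a$. By monotonicity, $\mathrm{MQ}(C_a)$ answers it. Locate $z_i$ by bisection, stopping when only one midpoint remains possible. Every other midpoint is farther than $\lambda_i/2$ from $z_i$, so $\lceil\log(2/\lambda_i)\rceil$ steps suffice. □

**Lemma 7** *Throughout* INTERVALREVISE*, every interval is sound and only shrinks. The sets $B_i\cap B_j$ for $i\ne j$ are negative, and every minterm contained in some $B_j$ is new. Consequently $s\le k$, and the algorithm finds the target in polynomial time.*

**Proof.** The interval $[\emptyset,x]$ is sound when $x$ is positive. Replacing the top of a sound interval by a positive subset preserves soundness. This covers updates and passes with $i=0$. In a pass with $i\ge1$, the set $C_i$ is positive and $C_i-v_i=C_{i-1}$ is negative. Every positive subset of $C_i$ then contains $v_i$, so $I_i$ is sound. Each of these steps replaces an interval by a subinterval.

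When an interval is created from $x$, all the earlier sets $B_j\cap x$ are negative, and $x$ contains no member of $K$. The two claims about the sets $B_j$ thus hold at creation, by (2), and they persist as the sets shrink. So each $B_j$ contains a new minterm that lies in no other $B_i$. Lemma 1(b) gives $s\le k$.

A negative counterexample contains no $B_j$, so it causes a member of $K$ to be discarded. This happens at most $k$ times. A positive counterexample also contains no $B_j$, so an update strictly shrinks $B_j$. Each interval is therefore updated at most $n$ times. Finally, every pass of NARROW but the last enlarges $A$, so a call has at most $n+1$ passes. □

From now on $s$ is the final number of intervals. Choose a minterm $T_j$ contained in the final $B_j$, and put $\ell_j=\ell(T_j)$. By Lemma 7, the $T_j$ are distinct, and $T_j$ lies in the $j$th interval at all times. The mass of that interval is thus always between $2^{-\ell_j}$ and 1.

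**Lemma 8** *The iterations of* INTERVALREVISE *that create or update the $j$th interval make $O\big(j+j\ell_j/\log(j+1)\big)$ queries in total.*

**Proof.** Let $u$ be the number of updates of this interval, and let $a$ be the number of its passes with $i\ge1$.

In a pass with $i\ge1$, all members of $I_i$ contain $v_i$, and $v_i\notin C$. So the mass is multiplied by less than $1-\theta_j\le2^{-\theta_j}$. By (3),

$$a\le\ell_j/\theta_j\le2\sqrt j\,\ell_j.$$

Next consider an update by a counterexample $x$. The preceding pass on this interval had $i=0$, and changed some $[A,B]$ into $[A,C]$. Since $x$ does not contain $C$, some $v\in C$ is missing from every member of $[A,C\cap x]$. By the definition of $C$,

$$\pi[A,C\cap x]\le\theta_j\,\pi[A,B].$$

Different updates have different preceding passes, so $\theta_j^{\,u}\ge2^{-\ell_j}$. By (3), $u\le2\ell_j/\log(j+1)$.

Outside NARROW, each of the $u+1$ iterations makes at most $j+1$ queries. Inside NARROW there are $a+u+1$ passes in all. The mass never increases, so the logarithmic terms of Lemma 6 sum to at most $\ell_j$ over these passes. The total is at most

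$$(j+1)(u+1)+2(a+u+1)+\ell_j.$$

The claim follows, since $\sqrt j=O(j/\log(j+1))$. □

**Theorem 9** *An $m$-term monotone DNF formula at revision distance $e$ from the target can be revised in time polynomial in $m$ and $n$, with monotone DNF hypotheses, using either*

*(a) $O\big(ke\log(mn)/\log(k+1)\big)$ queries and hypotheses of at most $m+k$ terms, or*

*(b) $O\big(m^2+me\log n/\log(m+1)\big)$ queries and hypotheses of at most $m$ terms.*

**Proof.** For (a), Lemma 7 gives the time and size bounds. At most $k+1$ queries are not counted in Lemma 8, so we may assume $s\ge1$. Put $L=\sum_j\ell_j$. The function $j/\log(j+1)$ is increasing, so the counted queries number

$$O\big(s^2+sL/\log(s+1)\big).$$

The $T_j$ are distinct, so $\sum_j2^{-\ell_j}\le1$, and convexity gives $L\ge s\log s$. The count is therefore $O(1+sL/\log(s+1))$. By Lemmas 7 and 1(b), $s\le k$ and $L\le e\log(4mn)$. This proves (a).

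For (b), start with $K=\emptyset$. Then all counterexamples are positive and the hypothesis has $s$ terms. The analysis is the same, except that the $T_j$ need not be new. By Lemma 1(a) and (1), we now have $s\le m$ and $L\le m\log(4m)+e\log n$. Substituting these gives (b). □

## 5 LOWER BOUNDS

In this section we show that spare terms are necessary, and that the exponents in Theorem 5 are optimal. The bounds hold even if the learner knows $e$ and its hypotheses contain negated variables. We begin with the standard certificate argument [12, 13], in the form that we need.

**Lemma 10** *Let $g$ be a monotone function with more than $M$ minterms. Suppose that, for every set $N$ of at most $q$ instances on which $g$ is 0, some function $f\ge g$ within distance $e$ of $\varphi$ is 0 on $N$. Then every algorithm whose hypotheses are DNF formulas with at most $M$ terms makes more than $q$ queries on one of these targets $f$.*

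**Proof.** A conjunction of literals satisfied by two distinct minterms of $g$ is also satisfied by their intersection, on which $g$ is 0. So no DNF with at most $M$ terms computes $g$.

Answer the first $q$ queries according to $g$, giving a counterexample to each equivalence query. Let $N$ be the set of instances labeled 0 in these answers. The corresponding $f$ agrees with all the answers, and none of them was "correct." □

The first application consists of $e$ copies of a formula of the kind used by Sloan and Turán [18].

**Theorem 11** *Let $m=ep$, with integers $e\ge1$ and $p\ge2$. There is an $m$-term monotone DNF over $m+1$ variables whose revision to targets within distance $e$ requires at least $m/e$ queries, if the hypotheses are DNF formulas with fewer than $m+e$ terms.*

**Proof.** Take disjoint sets $X_1,\dots,X_e$ of $p$ variables each, and one more variable $y$. The terms of $\varphi$ are $(X_j-v)+y$, for all $j$ and all $v\in X_j$. Let $g=\varphi\vee X_1\vee\dots\vee X_e$. Its $m+e$ terms are pairwise incomparable, so all are minterms of $g$.

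An instance on which $g$ is 0 contains, for each $j$, at most one of the sets $X_j-v$. Given at most $p-1$ such instances, we can thus choose $v_j\in X_j$ so that none of them contains $X_j-v_j$. Delete $y$ from the $e$ terms $(X_j-v_j)+y$. The resulting function is at least $g$ and is 0 on the given instances. Now apply Lemma 10. □

For larger hypotheses we need a covering lemma.

**Lemma 12** *Fix $r\ge1$ and put $a=2r^{r+1}$. There is a constant $C_0$, depending only on $r$, with the following property. For every integer $p\ge a$ and every set $X$ with $r+1\le|X|\le n$, there is a list $Z_1,\dots,Z_m$ of subsets of $X$, with $m\le p^{C_0}\log n$, such that the following holds.*

*For every family $\mathcal S$ of at most $p^{r+1}$ subsets of $X$ of size $r+1$, there is a set $I$ of at most $5a^{r+1}p^r$ indices for which*

*(i) no $Z_i$ with $i\in I$ contains a member of $\mathcal S$, and*

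*(ii) every subset of $X$ of size at most $r$ is contained in some $Z_i$ with $i\in I$.*

**Proof.** We construct a random forest of subsets of $X$. Put $H=\lceil\log(2ap^r)\rceil$. Choose independent, uniformly random colorings $\chi_0,\dots,\chi_H$ of $X$, where $\chi_0$ has $p$ colors and each of the others has $a$ colors.

A *node* of depth $j$, for $0\le j\le H$, is a sequence $(R_0,\dots,R_j)$ in which $R_i$ is a set of $r$ of the colors available to $\chi_i$. Its children are its extensions of depth $j+1$. Its *set* is

$$\{v\in X:\chi_i(v)\in R_i\text{ for all }i\le j\}.$$

Fix $\mathcal S$, and call a node *bad* if its set contains a member of $\mathcal S$. For one $S\in\mathcal S$, the expected number of nodes of depth $j$ whose sets contain $S$ is

$$\binom pr\Big(\frac rp\Big)^{r+1}\left[\binom ar\Big(\frac ra\Big)^{r+1}\right]^j\le\frac{r^{r+1}}p\Big(\frac{r^{r+1}}a\Big)^j=\frac a{2p}\,2^{-j}.$$

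So the expected number of bad nodes of depth $j$ is at most $ap^r2^{-j-1}$. These bounds sum to at most $ap^r$, and the bound at depth $H$ is at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at most $4ap^r$ bad nodes and none has depth $H$. In that case we say that the forest *serves* $\mathcal S$.

Suppose that the forest serves $\mathcal S$. Select every node that is not bad and that either has depth 0 or has a bad parent. The number of selected nodes is at most

$$p^r+a^r\cdot4ap^r\le5a^{r+1}p^r,$$

and their sets satisfy (i). For (ii), let $P\subseteq X$ have size at most $r$. For each $i$, choose a set $R_i$ of $r$ colors containing $\chi_i(P)$. Every node on the path to $(R_0,\dots,R_H)$ has a set containing $P$, and the last node is not bad. The first node on this path that is not bad is selected.

It remains to handle all $\mathcal S$ with one list. Put $q=p^{r+1}$. There are at most $n^{(r+1)q}$ families $\mathcal S$. Take $J=\lfloor(r+1)q\log n\rfloor+1$ independent forests. The probability that some family is served by none of them is at most $n^{(r+1)q}2^{-J}<1$.

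Fix forests that together serve every family, and list the sets of all their nodes. The length of the list is at most $J(H+1)p^ra^{rH}$. Since $2^H\le4ap^r$ and $p\ge2$, this is at most $p^{C_0}\log n$ for a suitable $C_0$. □

**Theorem 13** *For every integer $r\ge1$ there are constants $c,C>0$ with the following property. Whenever $e\ge C$ and $n\ge2e^C\log n$, there is a monotone DNF $\varphi$ over $n$ variables, with at most $e^C\log n$ terms, such that every algorithm whose hypotheses are DNF formulas with fewer than $\binom{\lceil n/2\rceil}{r}$ terms makes at least*

$$c\,e^{1+1/r}$$

*queries on some target. The target is obtained by deleting one variable from each of at most $e$ terms of $\varphi$.*

**Proof.** Let $a$ be as in Lemma 12, and put $p=\lfloor(e/(5a^{r+1}))^{1/r}\rfloor$. Let $X$ consist of $\lceil n/2\rceil$ of the variables. For large enough $C$ we have $p\ge a$ and $|X|\ge r+1$, and Lemma 12 gives a list $Z_1,\dots,Z_m$ with $m\le e^C\log n\le n/2$.

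Choose distinct variables $y_1,\dots,y_m$ outside $X$, and let $\varphi$ have the terms

$$t_i=(X\setminus Z_i)+y_i.$$

Define $g(x)=1$ if and only if $\varphi(x)=1$ or $|X\setminus x|\le r$. The function $g$ is monotone. Each set $X\setminus P$ with $P\subseteq X$ and $|P|=r$ is a minterm of $g$, so $g$ has at least $\binom{|X|}r$ minterms.

Let $N$ be a set of at most $p^{r+1}$ instances on which $g$ is 0. For each $x\in N$, choose a set $S_x\subseteq X\setminus x$ of size $r+1$. Apply Lemma 12 to the family of these sets, obtaining $I$ with $|I|\le5a^{r+1}p^r\le e$. Deleting $y_i$ from $t_i$ for every $i\in I$ gives the function

$$f=\varphi\vee\bigvee_{i\in I}(X\setminus Z_i).$$

If $|X\setminus x|\le r$, then by (ii) we have $X\setminus x\subseteq Z_i$ for some $i\in I$, and so $f(x)=1$. Hence $f\ge g$.

Now let $x\in N$. Then $\varphi(x)=0$. Also, $X\setminus Z_i\subseteq x$ would imply $S_x\subseteq Z_i$, which (i) excludes for $i\in I$. Hence $f(x)=0$.

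By Lemma 10, more than $p^{r+1}$ queries are needed. This is at least $c\,e^{1+1/r}$ for a constant $c$ depending only on $r$. □

To combine the bounds, let $Q_\alpha(e,n)$ be the least number of queries that suffices to revise every monotone DNF with $n$ variables and at most $n^\alpha/2$ terms, to every target within distance $e$, using DNF hypotheses of at most $n^\alpha$ terms.

**Corollary 14** *Fix a nonintegral $\alpha>0$. For every sufficiently large fixed integer $A$, as $e\to\infty$ with $n=e^A$,*

$$Q_\alpha(e,n)=\Omega\big(e^{1+1/\lceil\alpha\rceil}\big)\qquad\text{and}\qquad Q_\alpha(e,n)=O\big(e^{1+1/\lceil\alpha\rceil}\log e\big).$$

*If $\alpha<1$, then $Q_\alpha(e,n)=\Theta(e^2)$.*

**Proof.** Put $r=\lceil\alpha\rceil$, so that $r-1<\alpha<r$, and let $C$ be the constant of Theorem 13. Choose $A$ with $A\min(1,\alpha)>C$ and $A(\alpha-r+1)>1$.

For large $e$ we have $2e^C\log n\le\min(n,n^\alpha)$ and $n^\alpha<\binom{\lceil n/2\rceil}r$. Theorem 13 then gives the lower bound.

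We also have $n^\alpha/2+32en^{r-1}\le n^\alpha$ for large $e$, and $\log(mn)=O(\log e)$. Theorem 5 then gives the upper bound. For $\alpha<1$, Theorem 9(a) improves it to $O(e^2\log(mn)/\log(e+1))=O(e^2)$. □

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] D. Angluin and J. Chen. Learning a hidden hypergraph. *Journal of Machine Learning Research*, 7:2215–2236, 2006.

[3] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[4] M. Arias, A. Feigelson, R. Khardon, and R. A. Servedio. Polynomial certificates for propositional classes. *Information and Computation*, 204(5):816–834, 2006.

[5] H. Chase and J. Freitag. Bounds in query learning. In *Proc. 33rd Conf. on Learning Theory*, 2020. arXiv:1904.10122.

[6] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38:933–967, 1959.

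[7] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *Journal of Machine Learning Research*, 6:1919–1938, 2005.

[8] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Improved algorithms for theory revision with queries. In *Proc. 13th Annu. Conf. on Comput. Learning Theory*, 2000.

[9] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

[10] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47:257–295, 2002.

[11] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Proc. 34th Conf. on Learning Theory*, 2021. arXiv:2102.01646.

[12] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th Annu. Conf. on Comput. Learning Theory*, pages 108–117, 1995.

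[13] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[15] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[16] R. J. Mooney. A preliminary PAC analysis of theory revision. In *Computational Learning Theory and Natural Learning Systems*, volume III, pages 43–53. MIT Press, 1995.

[17] R. H. Sloan, B. Szörényi, and G. Turán. Projective DNF formulae and their revision. *Discrete Applied Mathematics*, 156:530–544, 2008.

[18] R. H. Sloan and G. Turán. On theory revision with queries. In *Proc. 12th Annu. Conf. on Comput. Learning Theory*, pages 41–52, 1999.
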